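# THE BEST APPROXIMATION TO A PRIOR DISTRIBUTION WHEN ITS SUPPORT IS TRUNCATED

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal location mixture with prior $G$ is projected in $L^2$ on the mixtures whose priors are carried by $[-R,R]$. We ask how far the prior $G_R$ of the projection lies from $G$ as $R\to\infty$. For centered normal priors, and for symmetric unimodal priors with regular tails $\exp(-(q+o(1))|x|^\beta)$, $2/3<\beta<2$, we find the exact asymptotics of $\sup|G_R-G|$ and of the number and distribution of the atoms of $G_R$. The error decays only as a power of $R$. For $0<\beta\le2/3$ the error and the number of atoms have the orders $R^{-1/3}$ and $R^{4/3}$.

*Key words and phrases.* Prior distribution, metric projection, misspecified support, quadrature, total positivity.

## 1. Introduction.

Let $\phi$ be the $N(0,1)$ density, and let $KG=\phi*G$ be the mixture with prior $G$. We identify cdf's with measures. Tortorella and O'Bryan [15] estimate $G$ by metric projection on $K(\mathcal D_R)$, where $\mathcal D_R$ is the set of cdf's carried by $[-R,R]$. If $G\notin\mathcal D_R$, their procedure in $L^2(\mathbf R)$ converges to the unique $G_R\in\mathcal D_R$ which minimizes $|KG-KG_R|_2$. After their Theorem 2.8 they propose to regard this limit as a best approximation to $G$, and suggest that a large $R$ will often do in practice. We ask how good the approximation is.

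The measure $G_R$ is discrete, although $G$ may be smooth and there is no sampling error. Let $N$ be the number of its atoms, let $w(\xi)$ be the weight at $\xi$, and put $E_R=\sup_x|G_R(x)-G(x)|$. We always assume

**(B1)** $G$ has an even, positive, continuous density $g=g(0)e^{-Q}$, nonincreasing on $[0,\infty)$.

We treat normal priors, and priors which satisfy, for some $q>0$ and $0<\beta<2$,

**(B2)** $Q$ is $C^2$ for large $x$, and $Q'(x)\sim q\beta x^{\beta-1}$, $Q''(x)\to0$ as $x\to\infty$.

The answer is expressed by a local frequency. Put

$$\Omega(x)=\begin{cases}\sqrt{2(Q(R)-Q(x))}&\text{under (B2)},\\ \tau^{-2}\sqrt{(1+\tau^2)(R^2-x^2)}&\text{if }G=N(0,\tau^2).\end{cases}$$

If $G$ is normal, or if (B2) holds with $2/3<\beta<2$, we shall show that

$$E_R\sim\frac{\pi g(0)}{\Omega(0)},\qquad N\sim\frac1{2\pi}\int_{-R}^R\Omega(x)\,dx,\qquad w(\xi)\sim\frac{2\pi g(\xi)}{\Omega(\xi)}.\tag{1.1}$$

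The last relation is uniform over the atoms with $\eta\le|\xi|\le(1-\eta)R$, for each fixed $\eta>0$. When $\beta\le2/3$ we obtain $E_R\asymp R^{-1/3}$ and $N\asymp R^{4/3}$, so (1.1) is false for $\beta<2/3$. By comparison, merely moving the tails of $G$ to $\pm R$ makes an error of $1-G(R)$, which is smaller than every power of $R$.

Because $KG_R$ is close to $KG$, the atoms must be numerous and light. This gives half of (1.1). Closeness alone cannot give the other half, since it does not force any atoms at all. For that we prove an inequality for the angles between spans of normal densities.

In §2 we identify $G_R$ as a quadrature rule, and in §3 we prove the angle inequality and apply it to the weights. Priors satisfying (B2) are treated in §4 and normal priors in §5. The results are compared with earlier work in §6.

## 2. The best approximation as a quadrature rule.

Constants $c,C$ may depend on $G$ and on fixed auxiliary parameters, but not on $R$. The *bulk* is the interval $|x|\le(1-\eta)R$. A quantity is *negligible* if it is $O(R^{-A})$ for every $A$. The *spectrum* of a function is the support of its Fourier transform. Put

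$$k(x)=\phi*\phi(x)=(4\pi)^{-1/2}e^{-x^2/4},\qquad \nu=G-G_R,\qquad d=|K\nu|_2,\qquad \mu=G_R/g .$$

Comparison with a truncation of $G$ gives $0<d\le2G\{|x|>R\}$.

Let $\mathcal H=\{\phi*h:h\in L^2\}$, with $\|\phi*h\|=|h|_2$. For a finite signed measure $F$ and $f\in\mathcal H$ we have $\int f\,dF=\langle f,k*F\rangle$. In particular

$$\Big|\int f\,d\nu\Big|\le d\,\|f\|.\tag{2.1}$$

By Plancherel's theorem (compare [2]), $\mathcal H$ consists of the entire functions for which the integral below is finite, and

$$\|f\|^2=\pi^{-1/2}\iint|f(x+iy)|^2e^{-y^2}dx\,dy,\qquad |f(x+iy)|\le\|f\|e^{y^2/2}.\tag{2.2}$$

LEMMA 2.1. *$G_R$ is symmetric and consists of finitely many atoms $-R=x_1<\dots<x_N=R$. There is a $\kappa\in(0,d]$ such that $v=k*\nu+\kappa$ is nonpositive on $[-R,R]$ and vanishes at the atoms.*

**Proof.** We begin with a count of zeros. Let $h$ be even, positive and bounded, and let $F$ be a symmetric positive measure with $M$ atoms, all in $[-R,R]$. Suppose that $u=k*(h\,dx-F)$ is nonpositive on $[-R,R]$ and vanishes at these atoms. We claim that $\pm R$ are atoms and that $u>0$ outside $[-R,R]$.

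Apply $\prod_t(\partial-t/2)^2$, the product being over the atoms, to $e^{x^2/4}u(x)$. The result is positive, so by Rolle's theorem $u$ has at most $2M$ zeros, counted with multiplicity. Also $u>0$ for large $|x|$, since $h$ has mass beyond $R$. Hence the number of zeros in $[R,\infty)$ is odd. Interior atoms are multiple zeros, so $\pm R$ must be atoms. By symmetry at most two zeros, and therefore just one, lie in $[R,\infty)$. This proves the claim.

Now let $F$ minimize $|K(G-F)|_2$ over *all* finite positive measures on $[-R,R]$. It exists because $|KF|_2^2\ge k(2R)F(\mathbf R)^2$. Both $F$ and $G_R$ are unique, hence symmetric. The first order conditions say that on $[-R,R]$

$$u_0:=k*(G-F)\le0,\qquad u_1:=k*\nu\le-\kappa$$

for some real $\kappa$, with equality on the supports of $F$ and $G_R$ respectively. These functions are entire and nonconstant, so the supports are finite.

By the claim and (B1), $(g-g(R))u_0\le0$ everywhere. Therefore

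$$g(R)(1-F(\mathbf R))=g(R)\int u_0\,dx\ge\int u_0\,dG=|K(G-F)|_2^2>0 .$$

Thus $F(\mathbf R)<1$, and

$$0<|K(G_R-F)|_2^2=\int(u_0-u_1)\,d(G_R-F)\le\kappa(1-F(\mathbf R)).$$

So $\kappa>0$, and $\kappa\le|u_1|_\infty\le d$. The claim with $h=g+\kappa$ completes the proof.

We note two immediate consequences:

$$|v(x+iy)|\le2\min(d\,e^{y^2/2},e^{y^2/4}),\qquad \int v\,dG=\int v\,d\nu=d^2.\tag{2.3}$$

For a nondecreasing $m$-tuple $\mathbf a$, let $V_{\mathbf a}$ be the real span of the functions $k^{(j)}(\cdot-t)$, where $j$ is less than the multiplicity of $t$ in $\mathbf a$. A function is orthogonal to $V_{\mathbf a}$ exactly when it vanishes on $\mathbf a$, with multiplicities. We use two classical facts [6]. A nonzero member of $V_{\mathbf a}$ has at most $m-1$ real zeros, counted with multiplicity, and $\det[e^{a_ib_j/2}]>0$ for strictly increasing $\mathbf a,\mathbf b$.

Let $\mathbf z$ list $\pm R$ once and the other atoms twice. Since $v=k*((g+\kappa)dx-G_R)$ vanishes on $\mathbf z$,

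$$\int\psi\,dG_R=\int\psi\,(g+\kappa)\,dx\qquad(\psi\in V_{\mathbf z}).\tag{2.4}$$

## 3. Angles between spans, and the size of the atoms.

Write $\Pi_{\mathbf b}$ for the orthogonal projection on $V_{\mathbf b}$, and $|\mathbf a-\mathbf b|$ for the Euclidean distance. The following bound does not deteriorate when the points are numerous or close together.

LEMMA 3.1. *If $\mathbf a,\mathbf b$ are nondecreasing $m$-tuples and $f\in V_{\mathbf a}$, then $\|\Pi_{\mathbf b}f\|\ge e^{-|\mathbf a-\mathbf b|^2/4}\|f\|$.*

**Proof.** A basis of divided differences shows that $V_{\mathbf a}$ depends continuously on $\mathbf a$. We may therefore take both tuples strictly increasing. Put

$$W(\mathbf a,\mathbf b)=\log\det[e^{a_ib_j/2}],\qquad W_{ij}=\partial^2W/\partial a_i\partial b_j .$$

Let $\mathbf a',\mathbf b'$ be obtained by slightly increasing $a_i$ and $b_j$. By Sylvester's determinant identity,

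$$e^{W(\mathbf a,\mathbf b)+W(\mathbf a',\mathbf b')}-e^{W(\mathbf a',\mathbf b)+W(\mathbf a,\mathbf b')}$$

is the product of two positive determinants of the same kind, of orders $m-1$ and $m+1$. Hence $W_{ij}\ge0$.

Adding $t$ to every $b_j$ adds $t\sum a_i/2$ to $W$. So every row sum of $(W_{ij})$ is $1/2$, and likewise every column sum. The matrix therefore has operator norm at most $1/2$. Integrating in each argument along the segment from $\mathbf a$ to $\mathbf b$ gives

$$W(\mathbf a,\mathbf a)+W(\mathbf b,\mathbf b)-2W(\mathbf a,\mathbf b)\le|\mathbf a-\mathbf b|^2/2 .$$

The product of the singular values of $\Pi_{\mathbf b}:V_{\mathbf a}\to V_{\mathbf b}$ is

$$\frac{\det[k(a_i-b_j)]}{(\det[k(a_i-a_j)]\det[k(b_i-b_j)])^{1/2}}=e^{W(\mathbf a,\mathbf b)-W(\mathbf a,\mathbf a)/2-W(\mathbf b,\mathbf b)/2}\ge e^{-|\mathbf a-\mathbf b|^2/4}.$$

None of them exceeds one, and the lemma follows.

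Let $\Delta(x)$ be the distance from $x$ to the nearest atom, and put

$$S=\sum(x_{i+1}-x_i)^2=4\int_{-R}^R\Delta(x)\,dx.$$

PROPOSITION 3.2. *Let $R\ge1$ and let $\xi>0$ be an atom. There is an even $\psi\ge0$ with $\|\psi\|\le1$, vanishing at all atoms other than $\pm\xi$, such that $I=\int\psi\,dG$ satisfies*

$$I\le2w(\xi)\psi(\xi)\tag{3.1}$$

*and, for every $0<\vartheta\le1$,*

$$I\ge c_\vartheta R^{-2}d^{\vartheta-1}e^{-4S}\int_{-2R}^{2R}e^{-4(|x|-R)_+^2}\,|(x^2-R^2)v(x)|\,dG(x).\tag{3.2}$$

**Proof.** Let $\mathbf a$ be $\mathbf z$ with $-R$ omitted, and let $\mathbf y$ list twice each atom other than $\pm\xi$. These tuples have lengths $2N-3$ and $2N-4$. Choose a unit vector $\psi_0\in V_{\mathbf a}$ orthogonal to $V_{\mathbf y}$. Its double zeros exhaust the permitted number of zeros, so we may suppose $\psi_0\ge0$.

Fix a point $x\in[-2R,2R]$ which is not an atom. Let $\mathbf b$ be $\mathbf y$ with $x$ inserted, and put $e_x=(1-\Pi_{\mathbf y})k(\cdot-x)$. Then $\|\Pi_{\mathbf b}\psi_0\|=\psi_0(x)/\|e_x\|$.

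Let $t_1\le\dots\le t_{2N+1}$ list $x$ once and all atoms twice. Each of $\mathbf a,\mathbf b$ is obtained from this list by four deletions. Thus $a_j,b_j\in[t_j,t_{j+4}]$, and

$$|\mathbf a-\mathbf b|^2\le16\sum(t_{j+1}-t_j)^2\le16\big(S+(|x|-R)_+^2\big).$$

Lemma 3.1 now gives $\psi_0(x)\ge e^{-4S-4(|x|-R)_+^2}\|e_x\|$.

The function $f(z)=(z^2-R^2)v(z)e^{-\vartheta(z-x)^2/8}$ vanishes on $\mathbf y$, so $|f(x)|\le\|f\|\,\|e_x\|$. By (2.3),

$$|f(z)|^2e^{-(\operatorname{Im}z)^2}\le4d^{2-2\vartheta}|z^2-R^2|^2e^{-\vartheta|z-x|^2/4},$$

whence $\|f\|\le C_\vartheta R^2d^{1-\vartheta}$. Integration in $x$ gives (3.2) for $\psi_0$, and so for its even part $\psi$. Since $\psi\in V_{\mathbf z}$ and $\kappa>0$, (2.4) gives (3.1).

The letters $\psi$ and $I$ keep this meaning from now on. Two more lemmas will serve in both of the following sections.

LEMMA 3.3. *Along a sequence $R\to\infty$, let atoms $\xi>0$ and numbers $T$ satisfy $T\xi\to\infty$. Suppose that*

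$$\Psi_R(t)=(\psi g)(\xi+t/T)/(TI)$$

*converges pointwise to a continuous function $\Psi$ with spectrum in $[-1,1]$. Then $w(\xi)\ge(2\pi-o(1))g(\xi)/T$.*

**Proof.** Since $\psi g$ is even, Fatou's lemma gives $\int\Psi\le1/2$. The continuous function $\hat\Psi$ vanishes at the nonzero integers, so $\sum_j\Psi(t+2\pi j)=(2\pi)^{-1}\int\Psi$ almost everywhere. As $\Psi\ge0$, it follows that $\Psi(0)\le1/(4\pi)$. By (3.1), $w(\xi)\ge g(\xi)/(2T\Psi_R(0))$.

LEMMA 3.4. *Suppose that $G$ has a first moment, that $T\ge1$, and that $\int_{-T}^T|\hat\nu|^2$ is negligible. Then*

$$\tfrac12\max_\xi w(\xi)\le E_R\le\pi g(0)/T+o(1/R).$$

**Proof.** The left inequality holds because $G$ is continuous. For the right one we use Esseen's smoothing inequality in the sharp form given by Beurling's majorant and minorant of the unit step [16]:

$$E_R\le\frac{\pi|g|_\infty}{T}+C\int_{-T}^T\frac{|\hat\nu(s)|}{|s|}\,ds.$$

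Use $|\hat\nu(s)|\le CR|s|$ for $|s|\le R^{-3}$, and Schwarz's inequality elsewhere.

## 4. Priors with tails heavier than normal.

In this section (B1) and (B2) hold and $R$ is large. Put $\ell=R^{\beta-1}+\sqrt{\log R}$, so that $\ell^2=o(R^\beta)$. From (B2),

$$Q(R)\sim qR^\beta,\qquad d\le CRg(R),\qquad\Omega(x)^2\ge c(R-|x|)R^{\beta-1}.\tag{4.1}$$

There are also numbers $\lambda_\xi$, with $|\lambda_\xi|\le C\ell$ for $|\xi|\le2R$, such that for all real $x,\xi$

$$|Q(x)-Q(\xi)-\lambda_\xi(x-\xi)|\le\rho(|x-\xi|).\tag{4.2}$$

Here $\rho$ is nondecreasing, $\rho(0+)=0$, and $\rho(t)=o(t^2)$ at infinity. Indeed, if $\beta\le1$ then $Q$ is uniformly continuous and we take $\lambda_\xi=0$. Otherwise we alter $Q$ on a compact set to obtain a $C^2$ function $Q_1$, and take $\lambda_\xi=Q_1'(\xi)$.

LEMMA 4.1. *We have $\Delta\le C\ell$ on $[-R,R]$. Uniformly over the positive atoms,*

$$\log(1/I)\le(1+o(1))Q(R)+4S .$$

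**Proof.** Suppose $\Delta(x)\ge A\ell$ and $|x|\le R+2A\ell$. By (4.1) and (B2), $d\le g(x)e^{C(1+A)\ell^2}$. With $f(t)=e^{-(t-x)^2/8}$, (2.1) and (4.2) give

$$k*G_R(x)\le e^{-A^2\ell^2/8}\Big(\int f\,dG+Cd\Big)\le g(x)\,e^{(C(1+A)-A^2/8)\ell^2},$$

where $C$ is independent of $A$. On the other hand $k*G(x)\ge cg(x)$ by (4.2). For a large fixed $A$ we conclude that $v(x)\ge cg(x)/2$.

This is impossible on $[-R,R]$, which proves the first assertion. It does hold on $[R+A\ell,R+A\ell+1]$. Restricting (3.2) to that interval gives $I\ge c_\vartheta e^{-4S-C\ell^2}g(R)^{1+\vartheta}$, and $\vartheta$ is arbitrary.

To use this we must bound $S$. The next lemma is needed only when $\beta<2/3$. It is an analogue of [4, Theorem 1] and [9, Proposition 7].

LEMMA 4.2. *For $|\xi|\le R$ we have $|v(\xi)|\le C\exp(-c(R-|\xi|)^{2/3})$.*

**Proof.** Put $s=(R-|\xi|)^{2/3}$; we may assume $s\ge2$. Write $z=\xi+X+iy$ and $\chi(z)=e^{-(z-\xi)^2/2s^2}$. Integrate the identity $(\chi v)(t)=\langle\chi v,k(\cdot-t)\rangle$ against $\nu+\kappa\,dt$, using (2.2) for the inner product. Fubini's theorem applies by (2.3), and

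$$\pi^{-1/2}\iint\chi|v|^2e^{-y^2}dX\,dy=\int\chi v\,(g+\kappa)\,dt\le Cse^{-s/2},$$

because $v\le0$ on $[-R,R]$.

Where $|Xy|\le s^2$ we have $\operatorname{Re}\chi\ge|\chi|/2$. Elsewhere the integrand on the left has modulus at most $4\exp(-X^2/2s^2-y^2/4)$, and $X^2/2s^2+y^2/4\ge s/\sqrt2$. That region contributes $O(se^{-s/3})$. Hence the integral of $|v|^2$ over $|z-\xi|\le1$ is $O(se^{-s/3})$, and the mean value inequality finishes the proof.

LEMMA 4.3. *Let $|\xi|\le R$ and $t=R-|\xi|$.*

(i) *Uniformly in the bulk, $w(\xi)\le(2\pi+o(1))g(\xi)/\Omega(\xi)$.*

(ii) *Uniformly over intervals $J$ in the bulk with length $|J|\ge1$, $\mu(J)\sim|J|$.*

(iii) *If $\Omega(\xi)\ge C\ell$, then $\Delta(\xi)\le C/\Omega(\xi)$.*

(iv) *If $\beta<2/3$ and $t\ge CR^{3\beta/2}$, then $\Delta(\xi)\le Ct^{-1/3}$.*

**Proof.** Fix $0<\epsilon\le1/8$, write $X=x-\xi$, and put $\omega(x)=e^{\lambda_\xi X-\epsilon X^2}/g(\xi)$. By (4.2), $\omega g\le Ce^{-\epsilon X^2/2}$, and $\omega g\to1$ as $X\to0$, uniformly in $\xi$. Computing $\|e^{isx}\omega\|$ from (2.2), we obtain from (2.1) and (4.1)

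$$\Big|\int e^{isx}\omega\,d\nu\Big|\le\exp\Big(C\ell^2+\frac{s^2}{2-4\epsilon}-\frac{\Omega(\xi)^2}2\Big).\tag{4.3}$$

Let $T=(1-2\epsilon)\Omega(\xi)$. If $\Omega(\xi)/\ell$ exceeds a suitable constant, the right side is at most $e^{-\epsilon\Omega(\xi)^2/2}$ for $|s|\le T$. So for each continuous integrable $U$ with spectrum in $[-1,1]$,

$$T\int U(TX)\,\omega\,dG_R=\int U+o(1)\tag{4.4}$$

uniformly. The choice $U(y)=(2\sin(y/2)/y)^2$ gives (i), since $\epsilon$ is arbitrary. Next choose $U(y)=(B^2-y^2)(\sin(y/4)/y)^4$, with $B$ so large that $\int U>0$. Then there must be an atom within $B/T$ of $\xi$, which is (iii).

For (ii), take any sequence of points $\xi$ in the bulk and translate them to the origin. A subsequence of the measures $\omega\,dG$ converges weakly to an absolutely continuous limit. By (4.3) and Lévy's continuity theorem, $\omega\,dG_R$ has the same limit. Thus $\int_{[\xi,\xi+h)}\omega\,d\nu\to0$ uniformly, for each fixed $h$. On these intervals $\omega g$ is as close to one as we please if $h$ is small. Summing over adjacent intervals gives (ii).

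For (iv), take $\epsilon=1/8$ and recall that $\lambda_\xi=0$. Fourier transformation shows that $e^{isx-X^2/8}=k*h_s$ with $|h_s|=Ce^{2s^2-X^2/4}$. By Lemma 4.2 and the boundedness of $v$,

$$\Big|\int e^{isx-X^2/8}(d\nu+\kappa\,dx)\Big|=\Big|\int h_sv\,dx\Big|\le C\exp(2s^2-ct^{2/3}).\tag{4.5}$$

Also $1/g(\xi)\le e^{CR^\beta}$. Take $T$ to be a small multiple of $t^{1/3}$. Then (4.4) holds with the additional term $\kappa g(\xi)^{-1}(\int U+o(1))$ on the right. For our second choice of $U$ this term is positive, and (iv) follows.

COROLLARY 4.4. *Uniformly over the positive atoms, $I\ge e^{-\Gamma}$, where $\Gamma=(1+o(1))Q(R)$ if $\beta>2/3$, and $\Gamma=CR^{2/3}$ if $\beta\le2/3$.*

**Proof.** By (4.1) and (iii), $\Delta\le C(tR^{\beta-1})^{-1/2}$ when $t\ge t_1:=C\ell^2R^{1-\beta}$. Using $\Delta\le C\ell$ for smaller $t$, we get

$$S\le C(\ell^3R^{1-\beta}+R^{1-\beta/2}).$$

This is $o(R^\beta)$ if $2/3<\beta<2$, and $O(R^{2/3})$ if $\beta=2/3$. If $\beta<2/3$, we also use (iv) for $t\ge t_2:=CR^{3\beta/2}$, and find

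$$S\le C\big(\ell\min(t_1,t_2)+(t_2R^{1-\beta})^{1/2}+R^{2/3}\big).$$

This is $O(R^{2/3})$, since $\min(t_1,t_2)\le CR^{3/5}\log R$. Now apply Lemma 4.1.

LEMMA 4.5. (i) *Fix $\epsilon,\eta>0$. If $\xi\ge\eta$ is an atom, $T\to\infty$, and*

$$T^2/(2+4\epsilon)\ge\Gamma-Q(\xi)+\lambda_\xi^2/(4\epsilon),$$

*then $w(\xi)\ge(2\pi-o(1))g(\xi)/T$.*

(ii) *Every interval of length $\sqrt\Gamma$ contains at most $C\Gamma$ atoms.*

**Proof.** Put $f(x)=\psi(x)g(\xi)e^{-\lambda_\xi X-\epsilon X^2}$, with $X=x-\xi$. By (4.2), $|f|_1\le CI$. Shifting the line of integration and using (2.2), we find

$$|\hat f(s)|\le Cg(\xi)\exp\Big(\frac{\lambda_\xi^2}{4\epsilon}-\frac{s^2}{2+4\epsilon}\Big).$$

Hence $\int_{|s|>T}|\hat f|\le CI$. The functions $\Phi(t)=f(\xi+t/T)/(TI)$ thus satisfy $|\hat\Phi|\le C$ and $\int_{|s|>1}|\hat\Phi|\le C/T$. By weak compactness, every subsequence has a further subsequence converging pointwise to a continuous function with spectrum in $[-1,1]$. By (4.2), $\Psi_R$ has the same limit, and Lemma 3.3 gives (i).

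For any positive atom, (3.1) gives $\psi(\xi)\ge e^{-\Gamma}/2$, while $|\psi|\le e^{2\Gamma}$ on $|z-\xi|\le2\sqrt\Gamma$. By Jensen's formula $\psi$ has $O(\Gamma)$ zeros within $\sqrt\Gamma$ of $\xi$. This and symmetry give (ii).

We can now state the first of our two theorems.

THEOREM 4.6. *Let* (B1) *and* (B2) *hold.*

(a) *If $2/3<\beta<2$, then* (1.1) *holds. In particular*

$$E_R\sim\frac{\pi g(0)}{\sqrt{2q}}R^{-\beta/2},\qquad N\sim\frac{\sqrt{2q}}\pi\Big(\int_0^1\sqrt{1-t^\beta}\,dt\Big)R^{1+\beta/2}.$$

*The empirical distribution of the points $x_i/R$ converges to the law on $[-1,1]$ with density proportional to $\sqrt{1-|t|^\beta}$.*

(b) *If $0<\beta\le2/3$, then $E_R\asymp R^{-1/3}$ and $N\asymp R^{4/3}$.*

**Proof.** (a) The formula for the weights follows from Lemma 4.3(i) and from Lemma 4.5(i) with $T=(1+2\epsilon)\Omega(\xi)$. Together with Lemma 4.3(ii), it shows that for fixed $0<\alpha<\alpha'<1$ the number of atoms in $[\alpha R,\alpha'R]$ is asymptotic to $(2\pi)^{-1}\int_{\alpha R}^{\alpha'R}\Omega$. By Lemma 4.5(ii), at most $C\eta R^{1+\beta/2}$ atoms lie within $\eta R$ of $0$ or $\pm R$, with $C$ independent of $\eta$. This proves the assertions about the number and distribution of the atoms.

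By Plancherel's theorem, $\int_{-T}^T|\hat\nu|^2\le2\pi d^2e^{T^2}$. This is negligible for $T=(1-\epsilon)\Omega(0)$, so Lemma 3.4 gives the upper bound for $E_R$. In particular $E_R\to0$, and $[\eta,2\eta]$ eventually contains an atom. Half its weight is a lower bound for $E_R$. Now let $\eta\to0$.

(b) The bounds for $N$ follow from Lemma 4.5(ii), and from Lemma 4.3(iii) or (iv) on $[-R/2,R/2]$. For $\beta=2/3$ the upper bound for $E_R$ is obtained as in (a).

For $\beta<2/3$ write

$$\sqrt{8\pi}\int e^{isx}d\nu=\int\Big(\int e^{isx-(x-\xi)^2/8}d\nu(x)\Big)d\xi .$$

Let $|s|\le c_1R^{1/3}$, with $c_1$ small. The range $|\xi|\le R/2$ contributes negligibly, by (4.5) and $\kappa\le d$. On $R/2<|\xi|\le2R$ the inner integral has modulus at most $2\int e^{-(x-\xi)^2/8}dG+Cd$, by (2.1). On $|\xi|>2R$ its modulus is at most $\int e^{-(x-\xi)^2/8}dG+e^{-\xi^2/32}$. These ranges also contribute negligibly, so Lemma 3.4 gives $E_R\le CR^{-1/3}$.

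For the lower bound, apply Lemma 4.5(i) to an atom in $[1,2]$, with $T$ a large multiple of $R^{1/3}$. This completes the proof.

## 5. Normal priors.

Let $G=N(0,\tau^2)$. Here the prior and the kernel vary on the same scale, and we replace Fourier analysis by Hermite expansions. Put

$$\sinh\theta=1/\tau,\qquad b=\sinh\theta\cosh\theta,\qquad n=bR^2/4,$$

so that $\Omega(x)=b\sqrt{R^2-x^2}$.

Let $h_j$ be the orthonormal Hermite functions, let $H_j(x)=b^{1/4}h_j(\sqrt b\,x)$, and let $\mathcal P_j$ be the span of $H_0,\dots,H_j$. With $L=-\partial^2+b^2x^2$ we have the standard relations

$$LH_j=b(2j+1)H_j,\quad|H_j|_\infty\le C,\quad|H_j|_1\le C(j+1),\quad|H_j^{(r)}|_\infty\le C(2b(j+r))^{r/2}.$$

Mehler's formula [14] reads $g(x)\phi(x-y)=C\sum e^{-\theta j}H_j(x)h_j(y\sqrt{\tanh\theta})$. Hence

$$\|f\|^2=C\sum e^{2\theta j}|c_j|^2\quad\text{when}\quad fg=\sum c_jH_j .\tag{5.1}$$

Integration in $y$ shows that the coefficients of $g$ itself are $O((j+1)e^{-\theta j})$. By (2.1) and (5.1),

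$$\Big|\int p\,d\mu-\int p\,dx\Big|\le Cd\,e^{\theta j}|p|_2\qquad(p\in\mathcal P_j).\tag{5.2}$$

Next put $\varphi_j(x)=(b/2)^{1/4}h_j(x\sqrt{b/2})$, so that $\varphi_i\varphi_j\in\mathcal P_{i+j}$, and let $\Lambda_m(x,y)=\sum_{j<m}\varphi_j(x)\varphi_j(y)$. The zeros of $\varphi_m$ lie in $|x|<2\sqrt{m/b}$, and the largest is asymptotic to this bound [14].

We use two known estimates for $\sum_{j<m}h_j(x)^2$. It is uniformly asymptotic to $\pi^{-1}\sqrt{2m-x^2}$ on $|x|\le(1-\eta)\sqrt{2m}$, by the Plancherel–Rotach formula [14]. It is at least $cm^{1/6}$ on $|x|\le\sqrt{2m}(1+m^{-2/3})$ [8, Theorem 1.1]. Thus for $n-2\sqrt R\le m\le n$,

$$\Lambda_m(x,x)\sim\Omega(x)/2\pi\ \text{ in the bulk},\qquad\Lambda_m(x,x)\ge c\ \text{ on }[-R,R].\tag{5.3}$$

LEMMA 5.1. $e^{-(2\theta+o(1))n}\le d\le R^Ce^{-2\theta n}$.

**Proof.** Take $m=\lfloor n\rfloor$, and let $\gamma$ put mass $1/\Lambda_m(t,t)$ at each zero $t$ of $\varphi_m$. This Gauss–Hermite rule agrees with Lebesgue measure on $\mathcal P_{2m-1}$. It is carried by $[-R,R]$ and has mass $O(R^2)$. Summing the tail of the Hermite series gives

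$$\Big|\int fg\,d\gamma-\int f\,dG\Big|\le R^Ce^{-2\theta n}$$

both when $\|f\|\le1$ and when $f=1$. Normalizing $g\gamma$ gives a member of $\mathcal D_R$ which proves the upper bound.

Now take $m=\lfloor(1+\epsilon)n\rfloor$. The largest zero of $\varphi_m$ eventually exceeds $R+1$. It equals $\int xu^2dx$ for some $u$ in the span of $\varphi_0,\dots,\varphi_{m-1}$ with $|u|_2=1$. For $p=(x-R)u^2$ we have $\int p\,dx\ge1$ and $\int p\,d\mu\le0$. So (5.2) gives $1\le R^Cd\,e^{2\theta m}$, which proves the lower bound.

From now on let $m=\lfloor n-\sqrt R\rfloor$ and $\Lambda=\Lambda_m$. For fixed $r$ and large $R$, (5.2) and Lemma 5.1 give

$$\Big|\int p\,d\mu-\int p\,dx\Big|\le e^{-\theta\sqrt R}|p|_2\qquad(p\in\mathcal P_{2m+r}).\tag{5.4}$$

LEMMA 5.2. *We have $\mu(\mathbf R)=O(R^2)$ and $S=o(R^2)$. Uniformly in the bulk, $\mu\{\xi\}\le(2\pi+o(1))/\Omega(\xi)$ and $\Delta(\xi)=O(\sqrt R)$.*

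**Proof.** We use (5.3) and (5.4). The choice $p=\Lambda(x,x)$ bounds $\mu(\mathbf R)$. The choice $p=\Lambda(\xi,x)^2$ gives

$$\int\Lambda(\xi,x)^2d\mu(x)=\Lambda(\xi,\xi)+o(1),$$

which bounds $\mu\{\xi\}$. By the Christoffel–Darboux formula, $p=(x-\xi)^2\Lambda(\xi,x)^2$ has integral $O(R^2)$. Hence $\Delta(\xi)^2\Lambda(\xi,\xi)=O(R^2)$, which bounds $\Delta$ in the bulk. On the rest of $[-R,R]$ we have $\Delta\le\eta R$. Thus $S\le O(R^{3/2})+8\eta^2R^2$ for every $\eta$.

LEMMA 5.3. *Uniformly over the positive atoms, $I\ge e^{-(2\theta+o(1))n}$.*

**Proof.** Since $\|k*\nu\|=d$ and $\kappa\le d$, the coefficients of $vg$ are $O(d(j+1)e^{-\theta j})$. Fix $0<\epsilon<1$ and let $p$ be the sum of the terms with $j\le2(1+\epsilon)n$. By Lemma 5.1, the $L^1$ and $L^\infty$ norms of $vg-p$ are at most $d^2e^{-\theta\epsilon n}$. Now (2.3) gives $|p|_1\ge d^2/2$, and so $|p|_2\ge R^{-C}d^2$. Moreover

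$$\int x^2p^2\le b^{-2}\int p\,Lp\le\big((1+\epsilon)R^2+1/b\big)|p|_2^2.$$

So a fixed positive fraction of $\int p^2$ comes from $|x|\le(1+\epsilon)R$. Since $|p|_\infty\le CR|p|_2$, the set where $|x^2-R^2|\le R^{-2}$ carries only a fraction $O(1/R)$. Using $|p|\ge p^2/|p|_\infty$, we conclude that

$$\int_{|x|\le(1+\epsilon)R}|(x^2-R^2)v|\,dG\ge R^{-C}d^2 .$$

By (3.2), $I\ge c_\vartheta R^{-C}d^{1+\vartheta}e^{-4S-4\epsilon^2R^2}$. Apply Lemmas 5.1 and 5.2, and let $\epsilon,\vartheta\to0$.

LEMMA 5.4. (i) *Uniformly over atoms $\xi\in[\eta,(1-\eta)R]$, $\mu\{\xi\}\ge(2\pi-o(1))/\Omega(\xi)$.*

(ii) *For small $\eta$ and large $R$, at most $C\eta R^2$ atoms lie within $\eta R$ of $0$ or $\pm R$, with $C$ independent of $\eta$.*

**Proof.** Write $f=\psi g=\sum c_jH_j$. Then $|c_j|\le C\min(I,e^{-\theta j})$.

(i) Let $p$ be the sum over $j\le2(1+\epsilon)n$. By Lemma 5.3, $f-p$ is $o(I)$ in $L^1$ and $L^\infty$. Put $M=(1+\epsilon)b^2R^2+b$. Then $|L^rp|_2\le M^r|p|_2$ and $|p'|_2^2\le M|p|_2^2$. From $|p|_2^2\le|p|_1|p|_\infty$ and $|p|_\infty^2\le|p|_2|p'|_2$ we obtain $|p|_2\le CI\sqrt R$.

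Take $T^2=M-b^2\xi^2$, so that $T\asymp R$. The functions $\Phi(t)=p(\xi+t/T)/(TI)$ and their derivatives are bounded in $L^2$. Pass to a subsequence along which $b\xi/T\to a$ and $\Phi\to\Psi$, weakly in $L^2$ and locally uniformly. Then $\Psi_R\to\Psi$ as well.

In the variable $t$ we have $T^{-2}L=-\partial^2+b^2T^{-2}(\xi+t/T)^2$. Passing to the limit in the sense of distributions gives

$$|(-\partial^2+a^2)^r\Psi|_2\le C(1+a^2)^r$$

for every $r$, with $C$ independent of $r$. Hence $\Psi$ has spectrum in $[-1,1]$. Apply Lemma 3.3 and let $\epsilon\to0$.

(ii) By Lemma 5.2 there are atoms in $[\eta R,2\eta R]$ and in $[(1-2\eta)R,(1-\eta)R]$. Let $\xi$ be one of them. Eventually $\mu\{\xi\}\le1/2$, so $f(\xi)\ge I$ by (3.1).

For $1\le r\le R^2$ we have $|f^{(r)}|_\infty\le CR^2(CR)^rI$. Indeed, for $j\le8n$ we use $|c_j|\le CI$. For $j>8n$ we use $|c_j|\le CIe^{-\theta j/2}$ and $(j+r)^{r/2}e^{-\theta j/4}\le(Cr)^{r/2}$.

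If $f$ has $r$ zeros within $4\eta R$ of $\xi$, the remainder formula for polynomial interpolation gives $f(\xi)\le(4\eta R)^r|f^{(r)}|_\infty/r!$. Therefore

$$1\le CR^2(C_1\eta R^2/r)^r,$$

with $C_1$ independent of $\eta$. This fails for $r=\lceil2C_1\eta R^2\rceil$ and large $R$. Since $f$ vanishes at every atom but $\pm\xi$, (ii) follows.

THEOREM 5.5. *Let $G=N(0,\tau^2)$. Then* (1.1) *holds. In particular*

$$E_R\sim\sqrt{\frac\pi2}\,\frac{\tau}{\sqrt{1+\tau^2}}\,\frac1R,\qquad N\sim\frac{\sqrt{1+\tau^2}}{4\tau^2}R^2 .$$

*The empirical distribution of the points $x_i/R$ converges to the semicircle law on $[-1,1]$, and $\log|KG-KG_R|_2\sim-2N\operatorname{arsinh}(1/\tau)$.*

**Proof.** Lemmas 5.2 and 5.4(i) give the weights.

Consider the measure $n^{-1}\Lambda(x,x)\,d\mu(x)$ in the variable $x/R$. By (5.4), its moments differ by $o(1)$ from those of $n^{-1}\Lambda(x,x)\,dx$. The latter converge to the semicircle moments, by the three-term recurrence for the $\varphi_j$. By (5.3), our measure gives mass $(1+o(1))/n$ to each atom with $\eta R\le|\xi|\le(1-\eta)R$. Lemma 5.4(ii) controls the other atoms. Hence $N\sim n$ and the semicircle law holds. The last assertion of the theorem now follows from Lemma 5.1.

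It remains to treat $E_R$. Let $|s|\le(1-\epsilon)bR$ and write $e^{isx}g=\sum c_jH_j$. Since

$$(L-s^2)(e^{isx}u)=e^{isx}(Lu-2isu'),$$

we have $|(L-s^2)^r(e^{isx}g)|_2\le C_rR^r$ for each $r$. For $j>2m$ we have $b(2j+1)-s^2\ge cj$, so $|c_j|\le C_r(R/j)^r$. These terms have negligible integral against both $dx$ and $\mu$, because $\mu(\mathbf R)=O(R^2)$. The remaining terms are covered by (5.4). Thus $\hat\nu(s)$ is uniformly negligible.

Lemma 3.4 gives the upper bound for $E_R$. The lower bound follows from the weight of an atom in $[\eta,2\eta]$, as in Theorem 4.6.

REMARKS. 1. For the standard normal prior, $E_R\sim\sqrt\pi/(2R)$ and $N\sim R^2/(2\sqrt2)$. For the Laplace prior $e^{-|x|}/2$, Theorem 4.6 gives $E_R\sim\pi/\sqrt{8R}$ and $N\sim(2\sqrt2/3\pi)R^{3/2}$.

2. Let $\delta$ be the prior mass excluded by the choice of $R$. Theorem 4.6(a) says that $E_R\sim\pi g(0)/\sqrt{2\log(1/\delta)}$. To halve the error, one must raise the excluded mass to about its fourth power.

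## 6. Concluding remarks.

Convergence to a minimizer under a misspecified mixture model is studied in the Bayesian setting in [5]. We know of no earlier asymptotic description of the minimizer $G_R$.

The closest structural results concern the capacity-achieving input of the Gaussian channel with amplitude bound $A$. Smith [13] proved it discrete, by the analyticity argument used in Lemma 2.1. Abbott and Machta [1] predicted $A^{4/3}$ atoms, and Firdaus, Barletta and Dytso [4] proved a lower bound of that order. Li [9] found the exact constant, as did Fan, Zou, Gao and Wang independently (see the account in [9]). In [10] Li added a power constraint, which changes only the second term. Theorem 4.6(b) is a counterpart of this law. In Theorems 4.6(a) and 5.5 the target density varies so greatly across the interval that the law gives way to new exponents and new limiting distributions.

Ma, Wu and Yang [11] determine, up to constants, the least number of components needed to approximate within $\delta$ every mixture from a class with tails of exponent $\beta\le2$. It is of order $(\log1/\delta)^{(2+\beta)/(2\beta)}$, which agrees with our exponent $1+\beta/2$. Such results do not bound from above the number of atoms which the projection chooses. Indeed, for $\beta<2/3$ it chooses more than this order.

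Several of our tools are borrowed. Counting zeros by oscillation and by Jensen's formula follows [3] and [12], and the endpoint count in Lemma 2.1 has a counterpart in [10]. A Fejér kernel with a Gaussian window bounds weights from above in [4]. Scaled Gauss–Hermite rules are used for the Gaussian kernel in [7]. Testing a quadrature rule on a nonnegative function with double zeros goes back to Chebyshev, Markov and Stieltjes [6], and the cost of isolating an atom by Gaussian interpolation also appears in [10]. The step we add is Lemma 3.1, with its use in Proposition 3.2. It turns upper bounds for the gaps into lower bounds for single weights, at the cost of the factor $e^{-4S}$. Our bound for $S$ becomes comparable to $Q(R)$ at $\beta=2/3$.

We have not found the constants for $\beta\le2/3$. Asymmetric priors, tails lighter than normal, and projections in $L^p$ with $p\ne2$ are not treated here.
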